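\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{property}[theorem]{Property}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\sse}{\subseteq}
\newcommand{\eps}{\epsilon}
\newcommand{\ee}{\frac{\mathrm{e}}{\mathrm{e}-1}}
\newcommand{\e}{\mathrm{e}}

\title{Max-Min Optimization under Arbitrary Uncertainty Sets:\\
Submodularity Has No Surrogate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
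\maketitle

\begin{abstract}
Suppose that we can approximately maximize every monotone submodular function over a set system $(U,\Omega)$, where $U$ is the edge set of a bipartite graph. Can we also find a set in $\Omega$ whose minimum vertex cover is nearly as large as possible? Gupta, Nagarajan and Ravi showed that under $p$-system and knapsack constraints, an online algorithm for a covering problem can take the place of submodularity, and vertex cover has a $2$-competitive one. We ask whether this substitution is valid under every constraint.

We show that it is not, and that for functions closed under direct sums nothing short of approximate submodularity will do. We construct a single class of constraints over which all monotone submodular functions have an $(\ee+\eps)$-approximation. Over this class, for \emph{every} monotone subadditive $f$, maximizing direct sums of $f$ is NP-hard within any factor smaller than the multiplicative distance from $f$ to the submodular functions. The same distance is an upper bound on the loss under any constraint.

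With similar constraints, max-min Steiner tree has approximability $\Theta(\log n)$, and max-min vertex cover on bipartite graphs with $m$ vertices is NP-hard within $m^{1/3-\eps}$. Polynomial hardness persists for two-stage robust covering, and for problems with $(1+\eps)$-competitive online algorithms. For black-box reductions from unit-cost set cover of frequency $d$, the optimal loss is $\Theta(m^{1-1/d})$.
\end{abstract}

\section{Introduction}

Monotone submodular functions can be approximately maximized under many kinds of constraints. The list includes cardinality bounds and matroids~\cite{NWF78,CCPV11}, families with contention resolution schemes~\cite{CVZ14}, and, in quasi-polynomial time, walks of bounded length~\cite{CP05}. Many natural objectives are subadditive but not submodular. An important example is the cost $f(S)$ of the cheapest solution to a covering problem with demands $S$. Maximizing this cost over a family $\Omega$ of scenarios is called a \emph{max-min} problem.

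Gupta, Nagarajan and Ravi~\cite{GNR}, building on Feige et al.~\cite{FJMM07}, found a way around the lack of submodularity. If the covering problem has a deterministic $\alpha$-competitive online algorithm, one can run the greedy algorithm on the cost paid by that algorithm. This gives a $(p+1)\alpha$-approximation over any $p$-system, and the method extends to knapsack constraints. It applies to set cover and vertex cover, which are polynomially far from every submodular function. They describe the online algorithm as a \emph{surrogate} for submodularity.

Their proof transfers one particular algorithm for submodular maximization. This raises a question: \emph{is an online algorithm a surrogate for submodularity under every constraint that admits submodular maximization? If not, which property of $f$ is?} One property obviously works. If $h\le f\le \gamma h$ for a known monotone submodular $h$, we can maximize $h$ and lose a factor $\gamma$. The least such $\gamma$ is the \emph{submodularity gap}, $\gap(f)$.

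In this paper we show that this obvious method is the best possible, for every monotone subadditive function. The only proviso is that we may take direct sums of copies of $f$. For a covering problem this means placing copies of an instance side by side, which changes neither the competitive ratio nor the gap.

\paragraph{Robust Optimization.}
In a two-stage robust covering problem, we buy a partial solution, an adversary reveals a scenario from $\Omega$, and we complete the solution at prices inflated by a factor $\lambda$. The online approach also solves these problems under $p$-systems and knapsacks~\cite{GNR}. Our constraints defeat it here as well: it becomes hard to compute a good first-stage decision, and not just to estimate the optimal cost.

\paragraph{Our Results and Techniques.}
Our main result is Theorem~\ref{thm:main}. There is a class of downward-closed families, with a polynomial-time membership test, that has two properties.
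\begin{itemize}
\item Every monotone submodular function can be maximized over it within $\ee+\eps$, essentially the ratio for a cardinality constraint.
\item For every monotone subadditive $f$ and every $\gamma<\gap(f)$, it is NP-hard to maximize direct sums of $f$ over it within $\gamma$.
\end{itemize}
So, unless $\mathrm{P}=\mathrm{NP}$, if a class of such functions is closed under direct sums and has a constant-factor approximation wherever submodular functions do, then its submodularity gap is bounded.

The families are built in Section~\ref{sec:framework}. Each consists of all sets that are cheap to cover, together with expensive sets that encode the satisfying assignments of a formula. A max-min algorithm has to find an expensive set, and so has to solve the formula. A submodular function, however, can favor an expensive set over all the cheap ones only by revealing it. The marginal values seen by the greedy algorithm then form a noisy copy of the codeword, and list decoding recovers it. In Section~\ref{sec:sums} we obtain the expensive sets from the dual of the linear program that defines $\gap(f)$. The same construction gives a tight $\Omega(\log n)$ hardness for Steiner tree.

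Section~\ref{sec:vc} treats bipartite vertex cover, which is exactly solvable offline and $2$-competitive online. Over a class that is equally easy for submodular functions, the max-min problem is NP-hard within $m^{1/3-\eps}$ and the robust problem within $m^{1/6-\eps}$, where $m$ is the number of vertices. The dependence on the competitive ratio has a sharp threshold. Ratio $1$ forces $f$ to be submodular, while ratio $1+\eta$ already allows hardness $m^{\Omega(\eta)}$.

Section~\ref{sec:oracle} gives unconditional bounds for algorithms that use submodular maximization as a black box. There the optimal loss is $(1-o(1))\gap(f)$, with polynomially many copies whenever $f$ has polynomially bounded integer values. For unit-cost set cover with $m$ sets and frequency $d$ it is $\Theta(m^{1-1/d})$.

Our constraint families are designed for these proofs. They rule out a general transfer theorem, but leave room for extending~\cite{GNR} to particular natural constraints.

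\subsection{Related Work}

The closest earlier result is due to Bruggmann and Zenklusen~\cite{BZ19}, who showed that an oracle for \emph{linear} optimization over a downward-closed family does not suffice for submodular maximization. Their family also consists of standard sets and of special sets that the oracle avoids. We work one level higher: the special sets must escape every submodular function, the result covers every subadditive objective, and the oracle is replaced by a polynomial-time algorithm. The use of list-decodable codes to turn an oracle lower bound into a computational one comes from Dobzinski and Vondr\'ak~\cite{DV12}. Encoding NP witnesses in such codes is an older idea~\cite{KS99}.

Lower bounds on submodularity gaps were obtained in~\cite{GNR} from the cost-sharing bounds of Immorlica, Mahdian and Mirrokni~\cite{IMM08}. Our vertex cover instances use the contrast between stars and matchings from~\cite{IMM08}. B\"ohm et al.~\cite{BBLM23} proved that the gap of Steiner tree is $\Theta(\log n)$, using the diamond graphs of~\cite{IW91}; we use their family of paths. Related approximations between classes of set functions are studied in~\cite{DDSSS13}. These results exclude one method, that of replacing $f$ by a submodular function. They do not by themselves imply that maximization is hard, and for $p$-systems it need not be~\cite{GNR}.

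Horel and Singer~\cite{HS16} showed that a nearly submodular function can be hard to maximize from value queries when the nearby submodular function is unknown. Our objectives are given explicitly, and the difficulty lies in the constraint.

\section{Preliminaries}\label{sec:prelim}

\subsection{Covering functions and the submodularity gap}

All set functions are monotone, rational-valued and zero on $\emptyset$. We write $g(A\mid F)=g(A\cup F)-g(F)$. Elements $e$ with $f(\{e\})=0$ do not affect a subadditive $f$, so we assume that there are none.

A \emph{covering problem} has a set $E$ of items with costs $c$, and an upward-closed family of satisfying subsets of $E$ for each requirement in $U$. Its \emph{covering function} $f(S)$ is the least cost of satisfying all requirements in $S\sse U$, and is subadditive. The \emph{max-min problem} is $\max_{S\in\Omega}f(S)$. The \emph{robust problem} asks for $E_0\sse E$ minimizing $c(E_0)$ plus $\lambda$ times the maximum, over $S\in\Omega$, of the least cost of augmenting $E_0$ to satisfy $S$. Online algorithms are deterministic, and competitive ratios have no additive term.

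The \emph{direct sum} $f^{\oplus N}$ is the function $S\mapsto\sum_{i=1}^N f(S_i)$ on $U\times[N]$, where $S_i\sse U$ is the part of $S$ in copy $i$.

\begin{definition}
A \emph{minorant} of $f$ is a monotone submodular function $h\le f$. The \emph{submodularity gap} $\gap(f)$ is the least $\gamma$ such that $f\le\gamma h$ for some minorant $h$.
\end{definition}

Requiring $h$ to be monotone does not change the gap, since we can replace $h(S)$ by $\min_{T\supseteq S}h(T)$.

\begin{lemma}\label{lem:dual}
For every subadditive $f$ on $U$ there is a rational distribution $\mu$ on $2^U$, with $\mu(\emptyset)=\frac12$, such that $\E_\mu h\le \E_\mu f/\gap(f)$ for every minorant $h$ of $f$.
\end{lemma}
\begin{proof}
The minorants form a rational polytope, and $1/\gap(f)=\max_h\min_{S\ne\emptyset}h(S)/f(S)$. By LP duality there is a rational distribution $\nu$ on nonempty sets with $\sum_S\nu(S)h(S)/f(S)\le 1/\gap(f)$ for all minorants $h$. Put $\mu(S)=\kappa\,\nu(S)/f(S)$ for $S\neq\emptyset$, with $\kappa$ chosen so that these values sum to $\frac12$. Then $\E_\mu f=\kappa$ and $\E_\mu h\le\kappa/\gap(f)$.
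\end{proof}

\subsection{Tractable constraints}

A \emph{constraint class} $\K$ is a set of strings, each describing a downward-closed family $\Omega$, for which membership in $\Omega$ can be tested in polynomial time. The string includes a list of the ground set.

\begin{definition}
$\K$ is \emph{$\rho$-tractable} if a deterministic polynomial-time algorithm, given $\Omega\in\K$ and a value oracle for any monotone submodular $g$, finds $S\in\Omega$ with $\rho\cdot g(S)\ge\max_{T\in\Omega}g(T)$.
\end{definition}

\subsection{List decoding}

We use the following theorem. As usual, the points of $R$ need not have distinct first coordinates.

\begin{theorem}[Guruswami and Sudan~\cite{GS99}]\label{thm:gs}
Given a prime $q$, an integer $1\le k<q$ and a set $R\sse\F_q^2$, one can list, deterministically and in time polynomial in $q$, all polynomials of degree at most $k$ whose graphs contain more than $\sqrt{k|R|}$ points of $R$.
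\end{theorem}

For $z\in\{0,1\}^k$, let $P_z(X)=X^k+\sum_{i=1}^{k}z_iX^{i-1}\in\F_q[X]$.

\section{General Framework for Hiding a Scenario}\label{sec:framework}

An \emph{atom system} on a ground set $V$ is a list of subsets, called atoms, that cover $V$ and have costs $c(A)\in(0,1]$. Let $\psi(S)$ be the least total cost of a collection of atoms covering $S$. A monotone submodular $h$ with $h(A)\le c(A)$ for all atoms is a minorant of $\psi$, because $h$ is subadditive.

Algorithm~\ref{alg:greedy} is the usual cost-benefit greedy algorithm~\cite{KMN99}, except that it records its marginal functions. The analysis is also the usual one. What we need from it is that it competes with any set on which the recorded functions are small, however expensive that set is.

\begin{algorithm}[h]
\caption{Greedy with recorded minorants}\label{alg:greedy}
\begin{algorithmic}[1]
\STATE \textbf{input:} an atom system, a monotone submodular $g$, and a budget $B'$.
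\STATE \textbf{let} $F_0\gets\emptyset$.
\FOR{$j=0,1,2,\dots$}
\STATE \textbf{let} $A_j$ be an atom maximizing $g(A\mid F_j)/c(A)$, and let $\theta_j$ be the maximum.
\STATE \textbf{if} $\theta_j=0$ or $\sum_{i\le j}c(A_i)>B'$, \textbf{output} $F=F_j$ and stop.
\STATE \textbf{record} $h_j=g(\cdot\mid F_j)/\theta_j$, and \textbf{let} $F_{j+1}\gets F_j\cup A_j$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:greedy}
Algorithm~\ref{alg:greedy} records at most $|V|$ functions, each a minorant of $\psi$, and its output has $\psi(F)\le B'$. If $B\ge1$ and $M\sse V$ satisfies $h_j(M)\le B$ for all recorded $h_j$, then
\[ g(F)\ge\big(1-\e^{-(B'-1)/B}\big)\,g(M). \]
\end{lemma}
\begin{proof}
Each completed iteration adds a new element. Each $h_j$ is monotone submodular and has $h_j(A)\le c(A)$ for all atoms, so it is a minorant. The bound on $\psi(F)$ follows from the stopping rule.

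If the algorithm stops with $\theta_j=0$, then $g(F)=g(V)$ and we are done. Otherwise the atoms bought cost more than $B'-1$ in total. In each completed iteration we have $g(M)-g(F_j)\le\theta_jh_j(M)\le\theta_jB$, and $g$ increases by $\theta_jc(A_j)$. Therefore
\[ g(M)-g(F_{j+1})\le\Big(1-\frac{c(A_j)}{B}\Big)\big(g(M)-g(F_j)\big). \]
The factors lie in $[0,1]$, and their product is at most $\e^{-(B'-1)/B}$.
\end{proof}

Now consider an atom system, a budget $B\ge 2$, and sets $M_z\sse V$ indexed by $z\in\{0,1\}^k$. Suppose that $\psi$ and the map $z\mapsto M_z$ can be computed in polynomial time. We call $\{M_z\}$ a \emph{hidden family with budget $B$} if it has the following two properties.

\begin{property}[Decoding]\label{prop:dec}
Given a value oracle for a minorant $h$ of $\psi$, one can compute in polynomial time a list containing every $z$ with $h(M_z)>B$.
\end{property}

\begin{property}[Recognition]\label{prop:rec}
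Given $S$ with $\psi(S)>B$, one can compute in polynomial time a list containing every $z$ with $S\sse M_z$.
\end{property}

For a Boolean formula $\phi$ on $k$ variables, define the downward-closed family
\[ \Omega_\phi=\{S:\psi(S)\le B\}\ \cup\ \{S: S\sse M_z\text{ for some $z$ satisfying }\phi\}. \]

\begin{lemma}[Hiding Lemma]\label{lem:hide}
For a hidden family, membership in $\Omega_\phi$ can be tested in polynomial time, and any monotone submodular function can be maximized over $\Omega_\phi$ in polynomial time within a factor $1/(1-\e^{-(B-1)/B})$.
\end{lemma}
\begin{proof}
To test $S$, first check whether $\psi(S)\le B$. If not, go through the list from Property~\ref{prop:rec}.

To maximize $g$, run Algorithm~\ref{alg:greedy} with $B'=B$, and apply Property~\ref{prop:dec} to every recorded $h_j$. Return the best of $F$ and the sets $M_z$ for which $z$ is listed and satisfies $\phi$. All of these belong to $\Omega_\phi$.

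By monotonicity there is an optimal set $M$ that either has $\psi(M)\le B$ or equals $M_z$ for a satisfying $z$. If $M=M_z$ for a listed, satisfying $z$, we return an optimal set. In every other case $h_j(M)\le B$ for all $j$, either because $h_j\le\psi$ or by Property~\ref{prop:dec}. Lemma~\ref{lem:greedy} then gives the bound.
\end{proof}

The ratio is at most $\ee+\eps$ once $B$ exceeds a constant $B_0(\eps)$. On the other hand, suppose that $f\le\psi$ and that $f(M_z)>\gamma B$ for all $z$. Then $\max_{S\in\Omega_\phi}f(S)$ is at most $B$ when $\phi$ is unsatisfiable, and exceeds $\gamma B$ when it is satisfiable. Moreover, a $\gamma$-approximate maximizer $S$ has $\psi(S)>B$ exactly when $\phi$ is satisfiable. So both estimating the optimum and finding a good set are NP-hard. It remains to construct hidden families of expensive sets.

\section{Max-Min Optimization over Direct Sums}\label{sec:sums}

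We first show that a distribution on which all minorants are small yields a hidden family in a direct sum. We then apply this to an arbitrary subadditive function, and to Steiner tree.

\subsection{Reducing distributions to codes}

\begin{definition}\label{def:gadget}
A \emph{gadget} consists of an atom system on $U$ whose function $\psi$ can be evaluated in polynomial time, a prime $q$, a map $\sigma:\F_q\to2^U$, and rationals $\beta\geq 0$ and $D>0$, such that:
\begin{enumerate}
\item $\sigma(y)=\emptyset$ for at least half of all $y$, and $\psi(\sigma(y))\le D$ for all $y$;
\item $\E_{y\in\F_q}\,h(\sigma(y))\le\beta$ for every minorant $h$ of $\psi$.
\end{enumerate}
\end{definition}

Take $N=q^3$ copies of the atom system, indexed by triples $(x,a,b)\in\F_q^3$. Their cover function is $\psi^{\oplus N}$. Let $M_z$ be the set whose part in copy $(x,a,b)$ is $\sigma(aP_z(x)+b)$. This is a Reed--Solomon code concatenated with a pairwise independent code, a standard combination (see, e.g.,~\cite{STV01}). Since $b$ ranges over all of $\F_q$, every function $f$ on $2^U$ satisfies
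\begin{equation}\label{eq:type}
f^{\oplus N}(M_z)=N\cdot\E_y\,f(\sigma(y))\qquad\text{for all }z.
\end{equation}

\begin{lemma}\label{lem:gadget}
Suppose that $\sigma$ takes $s$ distinct values, and let $\delta\in(0,1)$ be rational with $q\ge ks/\delta^4$. Then $\{M_z\}$ has Properties~\ref{prop:dec} and~\ref{prop:rec} for $\psi^{\oplus N}$ with budget $B=N(\beta+4\delta D)$.
\end{lemma}

Let $\Sigma$ be the range of $\sigma$, and let $M_{z,i}\in\Sigma$ be the part of $M_z$ in copy $i$. Both properties will follow from one claim.

\begin{claim}\label{cl:sample}
Given weights $w_i:\Sigma\to[0,1]$ for all $i\in\F_q^3$, one can compute in polynomial time a list containing every $z$ with
\[ \sum_i w_i(M_{z,i})>\sum_i\E_y\,w_i(\sigma(y))+2\delta N. \]
\end{claim}
\begin{proof}
Let $\pi(T)=\Pr_y[\sigma(y)=T]$. Give the real functions on $\F_q^2\times\Sigma$ the inner product $\langle u,v\rangle=\E_{a,b}\sum_{T}u(a,b,T)v(a,b,T)$. For $x,y\in\F_q$ define
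\[ u_x(a,b,T)=w_{(x,a,b)}(T),\qquad v_y(a,b,T)=\mathbf 1[\sigma(ay+b)=T]-\pi(T), \]
and let $\Delta(x,y)=\langle u_x,v_y\rangle$. Then $\Delta(x,y)\le1$, and
\begin{equation}\label{eq:dev}
\sum_i w_i(M_{z,i})-\sum_i\E_y\,w_i(\sigma(y))=q^2\sum_x\Delta(x,P_z(x)).
\end{equation}
For $y\ne y'$ the pair $(ay+b,ay'+b)$ is uniform on $\F_q^2$, so the vectors $v_y$ are orthogonal. Also $\|v_y\|^2=\sum_T\pi(T)(1-\pi(T))\le1$ and $\|u_x\|^2\le s$. Bessel's inequality gives $\sum_y\Delta(x,y)^2\le s$ for each $x$. Hence $R=\{(x,y):\Delta(x,y)>\delta\}$ has at most $qs/\delta^2$ points.

Apply Theorem~\ref{thm:gs} to $R$. If $P_z$ is not listed, its graph contains at most $\sqrt{kqs}/\delta\le\delta q$ points of $R$. The right side of~\eqref{eq:dev} is then at most $q^2(\delta q+\delta q)=2\delta N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
\textbf{Decoding.} Let $h$ be a minorant of $\psi^{\oplus N}$. Its restriction to each copy is a minorant of $\psi$. So the weights $w_i(T)=h(T\times\{i\})/D$ lie in $[0,1]$, and $\sum_i\E_yw_i(\sigma(y))\le N\beta/D$. If $h(M_z)>B$, subadditivity gives $\sum_iw_i(M_{z,i})>N\beta/D+4\delta N$, and Claim~\ref{cl:sample} lists $z$.

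\textbf{Recognition.} Let $\psi^{\oplus N}(S)>B$. If $\psi(S_i)>D$ for some $i$, then no $M_z$ contains $S$. Otherwise put $w_i(T)=\mathbf 1[S_i\sse T]\cdot\psi(S_i)/D$. Since $\sigma(y)$ is empty at least half the time, $\E_yw_i(\sigma(y))\le\psi(S_i)/(2D)$. If $S\sse M_z$, then $\sum_iw_i(M_{z,i})=\psi^{\oplus N}(S)/D$. This exceeds the sum of the means by at least $\psi^{\oplus N}(S)/(2D)>2\delta N$, so Claim~\ref{cl:sample} lists $z$.
\end{proof}

\subsection{Arbitrary subadditive functions}

\begin{theorem}\label{thm:main}
For every $\eps>0$ there is an $(\ee+\eps)$-tractable constraint class $\K$ with the following property. For every monotone subadditive $f$ and every $1\le\gamma<\gap(f)$, it is NP-hard to approximate $\max_{S\in\Omega}f^{\oplus N}(S)$ within $\gamma$, given $N$ and $\Omega\in\K$.

Conversely, for each fixed $f$, this problem has a $(\rho\cdot\gap(f))$-approximation over every $\rho$-tractable class.
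\end{theorem}
\begin{proof}
For the converse, take a minorant $h$ with $f\le\gap(f)\,h$, and maximize the submodular function $h^{\oplus N}$.

Let $\K$ consist of the families $\Omega_\phi$ given by Lemma~\ref{lem:gadget} with $B\ge B_0(\eps)$, for gadgets in which $\psi$ is given by its full table and all nonempty subsets of $U$ are atoms. Such a family is described by the gadget, $\delta$, $\phi$ and the ground set. (Condition~2 of Definition~\ref{def:gadget} can be checked by linear programming, so these descriptions are recognizable in polynomial time.) By Lemma~\ref{lem:hide}, $\K$ is $(\ee+\eps)$-tractable.

Now fix $f$ and $\gamma$, and scale so that $f(U)=1$. Make every nonempty $A\sse U$ an atom of cost $f(A)$. As $f$ is monotone and subadditive, $\psi=f$. Let $\mu$ be given by Lemma~\ref{lem:dual}, and put $\bar f=\E_\mu f$, $\beta=\bar f/\gap(f)$ and $D=1$. Since $\gamma\beta<\bar f$, we can fix a rational $\delta\in(0,1)$ with
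\[ \gamma(\beta+4\delta)<\bar f-\delta. \]

Given $\phi$ on $k$ variables, choose a prime $q=O(k)$ with $q\ge k2^{|U|}/\delta^4$, large enough that $B\ge B_0(\eps)$. Let $\sigma$ take each nonempty value $T$ exactly $\lfloor q\mu(T)\rfloor$ times, and the value $\emptyset$ otherwise. Rounding down preserves both conditions of Definition~\ref{def:gadget}, and $\E_yf(\sigma(y))\ge\bar f-2^{|U|}/q\ge\bar f-\delta$. By~\eqref{eq:type}, for every $z$,
\[ f^{\oplus N}(M_z)\ge N(\bar f-\delta)>\gamma N(\beta+4\delta)=\gamma B. \]
The instance has size polynomial in that of $\phi$, so the observation following Lemma~\ref{lem:hide} proves the theorem.
\end{proof}

\noindent\textbf{Remark:} The direct sums cannot be omitted. The function $\max_i|S\cap A_i|$, for a partition of $U$ into $\sqrt{|U|}$ equal parts $A_i$, has a polynomially large gap (cf.~\cite{IMM08}). Yet it can be maximized within $\rho$ over any $\rho$-tractable class, by trying each $i$.

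\subsection{Steiner tree}

Here $f(S)$ is the least length of a tree connecting $S$ to the root. An explicit gadget with small support lets the hardness grow with the number $n$ of vertices.

\begin{theorem}\label{thm:steiner}
For every $\eps>0$ there is an $(\ee+\eps)$-tractable class over which max-min Steiner tree is NP-hard to approximate within $\Omega(\log n)$.
\end{theorem}

This is tight. Averaging the Steiner tree function over tree embeddings gives a submodular $O(\log n)$-approximation to it~\cite{GNR,FRT04}, and polynomially many explicit trees suffice~\cite{CCGGP98,FRT04}. So every $\rho$-tractable class admits an $O(\rho\log n)$-approximation.

\begin{proof}
Start with an edge of length $1$ that has the root as one end. In each of $r$ rounds, replace every edge by two parallel paths, each with two edges of half the length. Label the two new midpoints $0$ and $1$. Let $U$ be the set of all midpoints.

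A binary string $b$ of length $j\le r$ selects a path of $2^j$ edges and length $1$ in the graph after round $j$: in round $i$, always pass through the midpoint labeled $b_i$. Each edge of that graph is on exactly one such path. Let $Q_b$ be the set of all midpoints on this path, and let $L_b\sse Q_b$ be the $2^{j-1}$ midpoints created in round $j$. The sets $L_b$, for nonempty $b$, partition $U$.

The atoms are the sets $Q_b$ with $|b|=r$, each of cost $1$. Clearly $f\le\psi$. Also $\psi(S)$ is easy to compute: it is the number of strings that are maximal in the prefix order among those $b$ with $L_b\cap S\neq\emptyset$.

For $|b|=r$, let $b^{(j)}=b_1\cdots b_{j-1}(1-b_j)$ and $T_b=\bigcup_{j=1}^rL_{b^{(j)}}$. Then $\psi(T_b)\le r$. For a minorant $h$ of $\psi$, submodularity gives
\[ h(T_b)\le h(Q_b)+\sum_{j=1}^r h\big(L_{b^{(j)}}\mid Q_{b_1\cdots b_{j-1}}\big). \]
For uniformly random $b$, replacing $b^{(j)}$ by $b_1\cdots b_j$ does not change the expectation of the $j$th term. After this replacement the sum telescopes to $h(Q_b)\le1$. Thus $\E_bh(T_b)\le2$.

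Next consider a vertex $v\in L_{b^{(j)}}$, and the subgraph that grows from the two edges created at $v$ in round $j$. Any path from $v$ to the root has length at least $2^{-j}$ inside this subgraph. These subgraphs are edge-disjoint for distinct $v\in T_b$, because the paths selected by $b^{(j)}$ and by $b_1\cdots b_j$ share no edge. Hence $f(T_b)\ge\sum_j2^{j-1}2^{-j}=r/2$.

Given $\phi$ on $k\geq 2$ variables, take $r=\lceil\log_2k\rceil$, $D=r$, $\delta=1/(4r)$, and a prime $q\ge k(2^r+1)/\delta^4$ within a factor $2$ of this bound. Let $\sigma$ take each value $T_b$ exactly $\lfloor q/2^{r+1}\rfloor$ times, and the value $\emptyset$ otherwise. Between a quarter and a half of its values are nonempty. So this is a gadget with $\beta=1$, and $\E_yf(\sigma(y))\ge r/8$.

Lemma~\ref{lem:gadget} gives a hidden family with $B=2N$, and $f^{\oplus N}(M_z)\ge Nr/8$ by~\eqref{eq:type}. The function $f^{\oplus N}$ is the Steiner tree function of $N$ copies of the graph glued at the root. This graph has $n=k^{O(1)}$ vertices, so the ratio $r/16$ is $\Omega(\log n)$. Lemma~\ref{lem:hide} and the observation following it complete the proof.
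\end{proof}

\section{Max-Min and Robust Vertex Cover}\label{sec:vc}

Let $\tau(S)$ be the size of a minimum vertex cover of an edge set $S$ in a bipartite graph with $m$ vertices. It can be computed exactly. Buying both ends of each uncovered edge is a $2$-competitive online algorithm, so by~\cite{GNR} the max-min problem has a $4$-approximation over any matroid.

\begin{theorem}\label{thm:vc}
For every $\eps\in(0,\frac16)$ there is an $(\ee+\eps)$-tractable class of constraints on the edges of complete bipartite graphs over which the following are NP-hard:
\begin{enumerate}
\item[(a)] approximating max-min vertex cover within $m^{1/3-\eps}$;
\item[(b)] finding a first-stage solution for robust vertex cover within $m^{1/6-\eps}$ of optimal.
\end{enumerate}
\end{theorem}

The same bounds hold for set cover and for multicut on a star, which both contain vertex cover.

\subsection{The hidden family}

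Identify the edges of $K_{q,q}$ with $\F_q^2$, so that $m=2q$. The atoms are the rows $\{x\}\times\F_q$ and the columns $\F_q\times\{y\}$, each of cost $1$. Thus $\psi=\tau$. Let $M_z$ be the graph of $P_z$. It has $q$ points, one in each row and at most $k$ in each column, so
\[ \tau(M_z)\ge q/k. \]
The next lemma shows that, after paying for a few rows, a minorant is bounded by a linear function of small total weight.

\begin{lemma}\label{lem:rows}
Given a minorant $h$ of $\tau$ and an integer $1\le t\le q$, one can compute in polynomial time weights $w:\F_q^2\to[0,1]$, of total at most $q^2/t$, such that $h(S)\le t+w(S)$ for all $S$.
\end{lemma}
\begin{proof}
For $I\sse\F_q$ let $\Phi(I)=\sum_yh(I\times\{y\})$. This function is monotone submodular. It is at most $q$, since $h\le1$ on each column. Build $I$ by $t$ greedy steps on $\Phi$. The increments are nonincreasing and sum to at most $q$, so afterwards $\Phi(\{x\}\mid I)\le q/t$ for every $x$.

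Put $w(x,y)=h(\{(x,y)\}\mid I\times\{y\})$. Row $x$ has total weight $\Phi(\{x\}\mid I)\le q/t$. By submodularity,
\[ h(S)\le h(I\times\F_q)+\sum_{e\in S}h(\{e\}\mid I\times\F_q)\le t+w(S).\qedhere \]
\end{proof}

\begin{lemma}\label{lem:vcfamily}
Let $q\ge4k$ and $t=\lceil(4kq^2)^{1/3}\rceil$. Then $\{M_z\}$ is a hidden family with budget $B=2t$.
\end{lemma}
\begin{proof}
Note that $k<t\le q$.

\textbf{Decoding.} Compute $w$ by Lemma~\ref{lem:rows}. For $\theta>0$, the set $R_\theta=\{e:w(e)\ge\theta\}$ has at most $q^2/(t\theta)$ points. There are at most $q^2$ distinct nonempty sets of this form, and we apply Theorem~\ref{thm:gs} to each. If $P_z$ is never listed, then
\[ w(M_z)=\int_0^1|M_z\cap R_\theta|\,d\theta\le\int_0^1\sqrt{\frac{kq^2}{t\theta}}\,d\theta=2q\sqrt{k/t}\le t, \]
and hence $h(M_z)\le2t$.

\textbf{Recognition.} If $\tau(S)>B$, then $S$ meets more than $k$ rows. At most one polynomial of degree at most $k$ passes through all of $S$, and interpolation finds it.
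\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vc}]
The class consists of the families $\Omega_\phi$ from Lemma~\ref{lem:vcfamily} with $B\ge B_0(\eps)$. It is tractable by Lemma~\ref{lem:hide}. Given $\phi$, pad it so that $k$ is large, and choose a prime $q$ between $k^{\lceil2/\eps\rceil}$ and twice that number.

\textbf{(a)} We have $\tau(M_z)/B\ge q/(kB)=\Omega(q^{1/3}k^{-4/3})$, which exceeds $m^{1/3-\eps}$ for large $k$.

\textbf{(b)} Let $\gamma=m^{1/6-\eps}$, and choose an integer $\lambda$ between $3k\gamma$ and $4k\gamma$. Since $q/(k^2B)=\Omega(q^{1/3}k^{-7/3})$, we have $8k^2\gamma^2B<q$ for large $k$. Let $E_0$ be a $\gamma$-approximate first-stage solution.

If $\phi$ is unsatisfiable, buying nothing in the first stage costs at most $\lambda B$. So $|E_0|\le\gamma\lambda B<q/(2k)$.

If $\phi$ is satisfiable, the optimum is at most $q$, since we can buy all rows. Were $|E_0|\le q/(2k)$, a scenario $M_z$ would cost at least $\lambda q/(2k)>\gamma q$ in the second stage. So $|E_0|>q/(2k)$.

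The size of $E_0$ therefore decides $\phi$.
\end{proof}

\subsection{Nearly optimal online algorithms}

One might hope that a competitive ratio closer to $1$ would help. It helps only when it equals $1$.

\begin{proposition}\label{prop:one}
If a covering problem has a $1$-competitive online algorithm, then its covering function is submodular.

For each rational $\eta\in(0,1]$ there is a covering problem, with a polynomial-time computable covering function and a polynomial-time $(1+\eta)$-competitive online algorithm, whose max-min version is NP-hard within $m^{\Omega(\eta)}$ over the class of Theorem~\ref{thm:vc}.
\end{proposition}
\begin{proof}
Let $A\sse A'$ and $e\notin A'$, and feed $A$ to a $1$-competitive algorithm. If $e$ comes next, the algorithm buys a set $X$ of cost $f(\{e\}\mid A)$. If $A'\setminus A$ comes next, it reaches a solution of cost $f(A')$, and adding $X$ to this solution satisfies $e$. So $f(\{e\}\mid A')\le f(\{e\}\mid A)$.

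For the second part, let $c_1=1$, $c_2=\eta$, and $c_{2i-1}=c_{2i}=\frac{1+\eta}2c_i$ for $i\ge2$. This sequence is nonincreasing, and its partial sums satisfy $C(2j)=(1+\eta)C(j)$.

The requirements are the edges of $K_{q,q}$. The items are pairs $(v,j)$ of a vertex and a \emph{slot} $j\in[m]$, with cost $c_j$. A solution satisfies an edge if it contains some $(v,j)$ with $v$ an end of the edge, and contains an item in each of the slots $1,\dots,j$.

The covering function is $C(\tau(S))$. For the upper bound, put the vertices of a minimum cover in consecutive slots. For the lower bound, take a solution for $S\ne\emptyset$, and let $J$ be maximal such that slots $1,\dots,J$ are all occupied. These slots hold $\ell\ge\max\{J,\tau(S)\}$ items, which cost at least $C(J)+(\ell-J)c_J\ge C(\ell)$.

Online, put the $j$th vertex bought by the $2$-competitive algorithm in slot $j$. This costs at most $C(2\tau(S))=(1+\eta)C(\tau(S))$. Finally, a ratio of $m^{1/6}$ between two values of $\tau$ gives a ratio of at least $(1+\eta)^{\lfloor(\log_2m)/6\rfloor}$ between the values of $C(\tau)$. Theorem~\ref{thm:vc}(a) completes the proof.
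\end{proof}

\section{Tight Bounds for Black-Box Reductions}\label{sec:oracle}

We now consider algorithms that know $f$, may be randomized, and have unlimited computing power, but can access $\Omega$ only by queries. A query is either a membership test or a call to a \emph{$\rho$-oracle}, which takes any monotone submodular function and returns a $\rho$-approximate maximizer in $\Omega$. The algorithm must output a member of $\Omega$, and must work with every valid oracle. In this model a random set can replace the code.

\begin{lemma}\label{lem:oracle}
Consider an atom system on $n$ elements, and let $B,r\ge1$. Let $M$ be a random set such that
\begin{enumerate}
\item $\Pr[h(M)>B]\le\xi$ for every minorant $h$ of $\psi$, and
\item $\Pr[S\sse M]\le\xi$ for every $S$ with $\psi(S)>B$.
\end{enumerate}
Let $\Omega_0=\{S:\psi(S)\le rB+1\}$ and $\Omega=\Omega_0\cup2^M$. There is a $\frac1{1-\e^{-r}}$-oracle for $\Omega$ with which any algorithm making $Q$ queries outputs a member of $\Omega\setminus\Omega_0$ with probability at most $(Q+1)n\xi$.
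\end{lemma}
\begin{proof}
Given $g$, the oracle runs Algorithm~\ref{alg:greedy} with $B'=rB+1$ and fixed tie-breaking. If $h_j(M)\le B$ for all $j$, it returns the lexicographically first maximizer of $g$ over $\Omega_0$. This answer is valid by Lemma~\ref{lem:greedy}. Otherwise it returns a maximizer over $\Omega$.

Fix the algorithm's coins, and consider the run in which all queries are answered as for $\Omega_0$. This run does not depend on $M$. Each of its queries receives a different answer in the real run with probability at most $n\xi$. Its output lies in $\Omega\setminus\Omega_0$ with probability at most $\xi$. A union bound finishes the proof.
\end{proof}

\subsection{Arbitrary subadditive functions}

In Theorem~\ref{thm:main} the number of copies is exponential in $|U|$. Here it can be polynomial, so the characterization also applies to gaps that grow with the instance.

\begin{theorem}\label{thm:oracle-gen}
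Let $f$ be monotone, subadditive and integer-valued on $U$, let $W=f(U)$, and let $\eps\in(0,1)$. For any algorithm making $Q$ queries, there are a family $\Omega$ on $U\times[N]$ and an $\ee$-oracle with which the algorithm approximates $\max_{S\in\Omega}f^{\oplus N}(S)$ within $(1-\eps)\gap(f)$ with probability at most
\[ (Q+2)\,|U|N\cdot\exp\big(-\eps^2N/(96W)\big). \]
\end{theorem}
\begin{proof}
Let $\eta=\eps/4$. We may assume $N\ge2W/\eta$, since otherwise the bound exceeds $1$. Use the atoms from the proof of Theorem~\ref{thm:main}, so that $\psi=f/W$. Take $\mu$ from Lemma~\ref{lem:dual}, and put $\bar\psi=\E_\mu\psi$ and $\beta=\bar\psi/\gap(f)$. The function $\mathbf 1[S\ne\emptyset]/W$ is a minorant of $\psi$, so $\beta\ge1/(2W)$.

Let the $N$ parts $M_i$ of $M$ be independent samples from $\mu$. Put $B=(1+\eta)N\beta$ and $\xi=\exp(-\eta^2N/(6W))$. For a minorant $h$ of $\psi^{\oplus N}$ we have $h(M)\le\sum_ih(M_i\times\{i\})$. The terms are independent, lie in $[0,1]$, and have means at most $\beta$. The Chernoff bound gives condition~1 of Lemma~\ref{lem:oracle}. A set with $\psi^{\oplus N}(S)>B$ meets more than $B$ copies, so it lies in $M$ with probability at most $2^{-B}\le\xi$. This is condition~2.

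By the Chernoff bound again, $\psi^{\oplus N}(M)\ge(1-\eta)N\bar\psi$ except with probability $\xi$. With $r=1$, the members of $\Omega_0$ have value at most $B+1\le(1+2\eta)N\beta$. Since $(1-\eta)/(1+2\eta)>1-\eps$, the theorem follows from Lemma~\ref{lem:oracle} by averaging over $M$.
\end{proof}

\subsection{Set cover of bounded frequency}

A set cover instance has \emph{frequency} $d$ if each element lies in at least one and at most $d$ sets. With unit costs it has a $d$-competitive online algorithm. Vertex cover is the case $d=2$.

\begin{theorem}\label{thm:freq}
Fix $d\ge2$, and consider unit-cost set cover of frequency $d$ with $m$ sets.
\begin{enumerate}
\item[(a)] One call to a $\rho$-oracle gives a deterministic polynomial-time $O(\rho\,m^{1-1/d})$-approximation for the max-min problem.
\item[(b)] For any $r\ge1$, an algorithm with a $\frac1{1-\e^{-r}}$-oracle needs $2^{\Omega(m^{1/d})}$ queries to achieve ratio $o(m^{1-1/d}/r)$ with probability $\frac12$.
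\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{(a)} We hash the sets into groups, as is done with vertices in sketches for matching~\cite{AKLY16}. List the sets containing element $e$ as $v_1(e),\dots,v_d(e)$, with repetitions if necessary. Let $a=\lceil m^{1/d}\rceil$. Draw $\chi_1,\dots,\chi_d:[m]\to[a]$ independently from a universal hash family of size $O(m^2)$. The \emph{cell} of $e$ is $(\chi_1(v_1(e)),\dots,\chi_d(v_d(e)))$. Let $g(S)$ be the expected number of distinct cells of elements of $S$. This function is monotone submodular, and can be evaluated exactly in polynomial time.

The elements of one set occupy at most $da^{d-1}$ cells, so $g\le da^{d-1}f$. Conversely, let $S'$ be a maximal subset of $S$ in which no two elements share a set. The sets meeting $S'$ cover $S$, so $f(S)/d\le|S'|\le m\le a^d$. Two elements of $S'$ have the same cell with probability at most $a^{-d}$. Hence
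\[ g(S)\ge|S'|-\binom{|S'|}2a^{-d}\ge\frac{|S'|}2\ge\frac{f(S)}{2d}. \]
Maximizing $g$ therefore loses a factor of at most $2d^2a^{d-1}\rho$.

\textbf{(b)} Let the elements be $[q]^d$, and let the sets, which are also the atoms, be the $m=dq$ axis-parallel hyperplanes. Let $M$ consist of $q$ independent uniform points. Put $t=\lceil(2q)^{1/d}\rceil$ and $B=dt$.

Fix a minorant $h$. Choose $x$ and $y_{l,j}$, for $2\le l\le d$ and $0\le j\le t$, independently and uniformly from $[q]$. For $J=(J_2,\dots,J_d)\in\{0,\dots,t\}^{d-1}$, define the point $e_J=(x,y_{2,J_2},\dots,y_{d,J_d})$. All these points lie in one hyperplane, so submodularity gives
\[ \sum_Jh\big(\{e_J\}\mid\{e_{J'}:J'\ne J\}\big)\le1. \]
By symmetry, each term has expectation at most $t^{-(d-1)}$.

Let $F$ be the union of the hyperplanes $\{e:e_l=y_{l,j}\}$ with $j\ge1$. Then $h(F)\le(d-1)t$. The set $F$ contains every $e_J$ with $J\neq0$, while $e_0$ is uniform and independent of $F$. So we can fix $F$ such that $\E_e\,h(\{e\}\mid F)\le t^{-(d-1)}$ for a uniform point $e$.

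Now $h(M)$ is at most $(d-1)t$ plus the sum of $h(\{e\}\mid F)$ over the $q$ sampled points. This sum has independent terms in $[0,1]$, and mean at most $q/t^{d-1}\le t/2$. By the Chernoff bound, $\Pr[h(M)>B]\le\e^{-t/6}$. A set with $\psi(S)>B$ has more than $B$ points, so it lies in $M$ with probability at most $(q\cdot q^{-d})^B\le2^{-B}$. Thus Lemma~\ref{lem:oracle} applies with $\xi=\e^{-t/6}$.

Finally, any collection of at most $q/2^{d+1}$ hyperplanes covers $M$ with probability at most $2^{-(d+1)q}$, and there are at most $2^{dq}$ collections. So $\psi(M)>q/2^{d+1}$ except with probability $2^{-q}$. The members of $\Omega_0$ have value at most $rdt+1$, and the ratio of these two bounds is $\Omega(m^{1-1/d}/r)$.
\end{proof}

Taking $r=m^\eps$ in part~(b), the loss is still $\Omega(m^{1-1/d-\eps})$ when the oracle has exponentially small relative error. The theorem also shows that the largest submodularity gap of these instances is $\Theta(m^{1-1/d})$.

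\paragraph{Results for Specific Covering Problems.}
The table gives the approximability of max-min problems over $O(1)$-tractable constraints. Costs are unit in the last two rows.

\begin{center}\small
\begin{tabular}{|l|c|c|l|}\hline
\textbf{Problem}&\textbf{Online ratio}&\textbf{Upper bound}&\textbf{Lower bound}\\\hline\hline
Steiner tree&$O(\log n)$~\cite{IW91}&$O(\log n)$~\cite{GNR}&$\Omega(\log n)$, NP-hard\\\hline
Vertex cover&$2$&$O(\sqrt m)$&$m^{1/3-\eps}$, NP-hard; $\Omega(\sqrt m)$, black-box\\\hline
Set cover, frequency $d$&$d$&$O(m^{1-1/d})$&$\Omega(m^{1-1/d})$, black-box\\\hline
\end{tabular}
\end{center}

We do not know whether the NP-hardness exponent for vertex cover can be raised from $\frac13$ to $\frac12$. In our proof the loss comes from the decoding radius in Theorem~\ref{thm:gs}.

\end{document}
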